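# The price of choosing the quantile level in the covariate-adjusted expected shortfall test

Claude

*Autonomous unpublished manuscript*

**Abstract.** The COVES test compares two treatments in the tail above a covariate-adjusted $\tau$th quantile, and its authors suggest reading $\tau$ off a plot of the data. We ask how large the type I error can become when $\tau$ is chosen from an interval using the same data. In location–scale models we find the exact worst case at every positive critical value. It is the Ornstein–Uhlenbeck maximum that governs an optimally chosen dichotomization, enlarged by a quarter circle. A nominal one-sided 5% test can therefore reject more than 11% of the time, however short the interval. Under general heteroscedasticity, choosing $\tau$ can cost as much as choosing a subgroup, and the error can approach one. A condition satisfied by every density that decreases in the tail removes both effects and gives a closed-form correction for any number of covariates.

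## 1. Introduction

We consider the test of He, Hsu and Hu (2010) for a treatment effect concentrated in the upper tail of the outcome distribution. Their statistic, COVES, averages the covariate-adjusted outcomes above the $\tau$th regression quantile, and its null distribution is derived for a fixed $\tau$. They also propose a quantile plot, drawn from preliminary or full data, as a guide to choosing $\tau$. If the full data are used, the fixed-$\tau$ theory no longer applies.

One reason they give for preferring COVES to a chi-square test on a dichotomized outcome is that the latter is sensitive to its cutoff. The price of choosing that cutoff from the data is known, and it is the same for all continuous outcomes. It is natural to ask for the corresponding price of choosing $\tau$, and whether it is lower.

The answer has three parts.

* In location–scale models, the largest possible price can be found exactly. It is strictly higher than the price for the chi-square test.
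* When the covariates can change the shape of the outcome distribution, the worst case is, up to a bounded change in the critical value, that of searching over all nonnegative linear weightings of the patients.
* When the conditional densities decrease in the tail, the price is small whatever the covariates do. For $\tau$ chosen anywhere in $[0.5,0.9]$, it is enough to raise the one-sided 5% critical value from 1.645 to 2.11.

Section 2 reviews what is known about selected cutoffs. Section 3 states the results, and Section 4 turns one of them into critical values and sample sizes. Section 5 relates the assumptions to two familiar plots, and Section 6 concludes. Proofs are in the Appendix.

## 2. A primer on maximally selected statistics

Let $O$ be the stationary Gaussian process with mean zero and covariance $e^{-|s-s'|/2}$. Suppose an outcome is dichotomized at the most favorable point between its $\tau_1$th and $\tau_2$th quantiles. The signed root of the chi-square statistic then converges to the maximum of $O$ over an interval of length $\operatorname{logit}\tau_2-\operatorname{logit}\tau_1$ [Miller and Siegmund (1982)]. Lausen and Schumacher (1992) extend this to rank statistics.

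Expected shortfall uses the sizes of the exceedances, so its limiting process depends on the unknown distribution. For this reason, tests of second-order stochastic dominance, which maximize a related process, are calibrated by simulation [Barrett and Donald (2003)]. Davies (1977, 1987) bounds the maximum of a given smooth Gaussian process through its length, and we use his inequality. It does not give a distribution-free answer here, because the length is unbounded as the distribution varies.

Later work on inference in expected shortfall regression, including Peng and Wang (2022), He, Tan and Zhou (2023) and Li, Zhang and He (2026), works at a given level. Lu and Song (2026) combine levels of a different functional, the expectile. We know of no earlier distribution-free bound for an expected shortfall test at a selected level, with or without covariates.

## 3. COVES at a selected level

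Let $Z$ be the outcome, $D\in\{0,1\}$ the treatment indicator, $C\in\mathbb R^p$ the covariate and $x=(1,C^{T})^{T}$. The groups have sizes $N_1=m$ and $N_0=n$, with $N=m+n$ and $m/N$ tending to a limit in $(0,1)$.

Fit the $\tau$th regression quantile of $Z$ on $(1,D,C)$, taking any minimizer. Let $\hat\gamma$ be the coefficient of $C$ and $\hat e_i$ the residuals. Then $\operatorname{COVES}_\tau(d)$ is the mean of $Z_i-\hat\gamma^{T}C_i$ over the patients of group $d$ with $\hat e_i>0$. Put
$$
z_\tau=\frac{\operatorname{COVES}_\tau(0)-\operatorname{COVES}_\tau(1)}{s_\tau},
\qquad
s_\tau^2=\frac{V_1/m^2+V_0/n^2}{(1-\tau)^2},
$$
where $V_d/N_d$ is the sample variance of $(\hat e_i)_+$ in group $d$. The original variance formula has a second term for covariate imbalance. Under randomization it is $O_p(N^{-2})$, and we omit it.

We work under the null hypothesis, with linear conditional quantiles.

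**Condition A.** The pairs $(Z_i,C_i)$ are independent and have the same law in both groups, with $Z=x^{T}\beta(U)$ for a uniform variable $U$ independent of $C$. The covariate is bounded, $\Sigma=Exx^{T}$ is nonsingular and $EZ^2<\infty$. On each compact subinterval of $(0,1)$, the function $\beta$ is continuous and piecewise $C^1$, and $x^{T}\beta'(\tau)$ lies between two positive constants on the support of $C$.

Fix $0<\tau_1<\tau_2<1$ and $c>0$, and define
$$
\alpha(c)=\lim_{N\to\infty}P\Big(\sup_{\tau_1\le\tau\le\tau_2}z_\tau>c\Big).
$$
This is the asymptotic type I error of the one-sided test at the most favorable level. It bounds the error of every rule that selects $\tau\in[\tau_1,\tau_2]$. For a two-sided test, $2\alpha(c)$ is a bound.

Let $\mathbb G$ be the centered Gaussian process on square-integrable functions of $(U,C)$ with $\operatorname{cov}(\mathbb Gg,\mathbb Gh)=\operatorname{cov}(g,h)$. Put
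$$
k_\tau=\{Z-x^{T}\beta(\tau)\}_+,\qquad \zeta(\tau)=\mathbb Gk_\tau/\operatorname{sd}(k_\tau).
$$
Lemma 1 of the Appendix shows that $\alpha(c)=P(\max\zeta>c)$. Maxima in $\tau$ are always over $[\tau_1,\tau_2]$, and $\bar\Phi$ denotes the standard normal tail probability.

### 3.1. Location–scale models

Suppose that
$$
Z=x^{T}\gamma+(x^{T}\eta)\,\varepsilon, \tag{1}
$$
where $x^{T}\eta>0$ and $\varepsilon\sim F$ is independent of $C$. Put
$$
\kappa=\frac{(Ex^{T}\eta)^2}{E(x^{T}\eta)^2},\qquad
\tilde\tau_j=1-\kappa(1-\tau_j),\qquad
L=\operatorname{logit}\tilde\tau_2-\operatorname{logit}\tilde\tau_1 .
$$
In a pure location model, $\kappa=1$ and $\tilde\tau_j=\tau_j$.

**Theorem 3.1.** *Fix $\gamma$, $\eta$ and the law of $C$ in (1), and let $F$ range over all distributions allowed by Condition A. For every $c>0$,*
$$
\sup_F\alpha(c)=P(M_0>c),\qquad
M_0=\max\Big\{\sqrt{G_+^2+O(0)_+^2},\ \max_{0\le s\le L}O(s)\Big\},
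$$
*where $G$ is standard normal and independent of $O$.*

Since $L$ increases with $\kappa$, the value at $\kappa=1$ is the exact worst case over all location–scale models.

The second entry of $M_0$ is the Miller–Siegmund maximum. The first, when positive, is the maximum of $G\cos\theta+O(0)\sin\theta$ over the quarter circle $0\le\theta\le\pi/2$. The variable $G$ carries the sizes of the outcomes above the highest level searched, which a chi-square test ignores.

The quarter circle remains when the interval shrinks. As $\tau_2\downarrow\tau_1$, the worst case decreases to
$$
\bar\Phi(c)+\tfrac14e^{-c^2/2},
$$
which is 0.115 at $c=1.645$.

The distributions that approach this bound are irregular, and an exact answer is also available for narrower classes. Let $\operatorname{cv}(\tau)$ be the coefficient of variation of $\varepsilon-F^{-1}(\tau)$, given that it is positive. For $\nu>0$, the generalized Pareto law with shape $(1-\nu^{-2})/2$ has $\operatorname{cv}\equiv\nu$. The case $\nu=1$ is the exponential law.

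Let $\zeta_\nu$ be the process $\zeta$ for this law, and let $O_0$ be the standardized version of $\mathbb G\{(x^{T}\eta)I(U>\tau_2)\}$. Write
$$
\zeta_\nu(\tau_2)=G\cos\theta_0+O_0\sin\theta_0,
$$
with $G$ standard normal and independent of $O_0$. The angle is $\theta_0=\arctan(\sqrt{\tilde\tau_2}/\nu)$. Put
$$
M_\nu=\max\Big\{\max_{0\le\theta\le\theta_0}(G\cos\theta+O_0\sin\theta),\ \max_\tau\zeta_\nu(\tau)\Big\}.
$$

**Theorem 3.2.** *Restrict $F$ in Theorem 3.1 by requiring $\operatorname{cv}(\tau)\ge\nu>0$ on $[\tau_1,\tau_2]$. For every $c>0$,*
$$
\sup_F\alpha(c)=P(M_\nu>c)\le\bar\Phi(c)+\frac{\ell_\nu}{2\pi}e^{-c^2/2},
$$
*where*
$$
\ell_\nu=\frac{\operatorname{artanh}\sqrt{\tilde\tau_2}-\operatorname{artanh}\sqrt{\tilde\tau_1}}{\nu}+\arctan\frac{\sqrt{\tilde\tau_1}}{\nu}.
$$

### 3.2. General linear quantile models

Outside model (1), different patients can dominate the statistic at different levels. Let $\mathcal K$ be the set of $b\ne0$ such that $x^{T}b\ge0$ on the support of $C$, and define
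$$
B(\tau)=\mathbb G\{xI(U>\tau)\},\qquad
M_C=\max_\tau\ \sup_{b\in\mathcal K}\frac{b^{T}B(\tau)}{\operatorname{sd}\{b^{T}B(\tau)\}}.
$$
The variable $M_C$ describes an analyst who compares exceedance counts after choosing both the cutoff and the patient weights $x^{T}b$. Its law does not depend on $\beta$.

**Theorem 3.3.** *Fix the law of $C$, and let $\beta$ range over all functions allowed by Condition A. Put $\Lambda=1+\log\{(1-\tau_1)/(1-\tau_2)\}$. For $0<h<c$,*
$$
P(M_C>c)\le\sup_\beta\alpha(c)\le P(M_C>c-h)+2\exp\Big(-\frac{\tau_1h^2}{8\Lambda}\Big).
$$
*If $C$ codes $K$ equally likely strata, then $M_C\ge\{1+o_p(1)\}\sqrt{K/2}$ as $K\to\infty$. Hence $\sup_\beta\alpha(c)\to1$ for every $c$ and every $\tau_1<\tau_2$.*

Gaussian concentration bounds the distance between any two given quantiles of $M_C$, independently of $C$. The worst-case critical value therefore differs from that of $M_C$ by an amount that is bounded over all covariate laws and dimensions.

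### 3.3. A correction that does not depend on the covariates

Theorem 3.3 shows that a correction free of the covariates requires an assumption on the tails. Let $f(\tau\mid C)=1/x^{T}\beta'(\tau)$ be the conditional density at the $\tau$th quantile, and let $\operatorname{me}(\tau\mid C)=E(k_\tau\mid C,U>\tau)$ be the conditional mean excess. We assume that
$$
f(\tau\mid C)\operatorname{me}(\tau\mid C)\ge\frac{1-\tau}{\lambda},
\qquad \tau_1\le\tau\le\tau_2 . \tag{2}
$$

This holds with $\lambda=2$ if each conditional density is nonincreasing above its $\tau_1$th quantile. Indeed, in that case $P(k_\tau>y\mid C)\ge1-\tau-yf(\tau\mid C)$, and integrating the positive part over $y>0$ gives (2). It holds with $\lambda=1$ if each mean excess function is nondecreasing, as for exponential and Pareto tails.

**Theorem 3.4.** *Under Condition A and (2), for every $p$ and every $c>0$,*
$$
\alpha(c)\le\bar\Phi(c)+\frac{\lambda}{2\pi}
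\big(\operatorname{artanh}\sqrt{\tau_2}-\operatorname{artanh}\sqrt{\tau_1}\big)e^{-c^2/2}. \tag{3}
$$
*The bound is sharp on short intervals. For any $\tau_1$, $\lambda$ and $c$, multiplying the last term by a constant below one makes (3) false for some model with one binary covariate and some $\tau_2$ near $\tau_1$.*

## 4. Numerical illustrations

Table 1 evaluates (3) for a one-sided 5% test. It gives the error bound when selection is ignored, and a critical value $c$ that restores the level.

The last column is $\{(c+1.282)/(1.645+1.282)\}^2$. The corrected test rejects whenever the statistic at the best fixed level exceeds $c$. Under the usual normal approximation, this column therefore bounds the sample size needed for 90% power, relative to an investigator who knows the best level in advance.

**Table 1.** *Consequences of (3), rounded upward*

| Range of $\tau$ | $\lambda$ | Error bound at 1.645 | Critical value | Sample size factor |
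|---|---|---|---|---|
| $[0.7,0.8]$ | 1 | 0.060 | 1.74 | 1.07 |
| $[0.7,0.8]$ | 2 | 0.070 | 1.81 | 1.12 |
| $[0.5,0.9]$ | 1 | 0.089 | 1.93 | 1.21 |
| $[0.5,0.9]$ | 2 | 0.128 | 2.11 | 1.35 |

For comparison, the approximation of Miller and Siegmund gives a one-sided error of about 0.24 for a chi-square cutoff chosen in $[0.5,0.9]$. In the Total Sharp Score study of He, Hsu and Hu, the $t$-test needed about 2.5 times as many patients as COVES. A gain of that size would survive the correction.

## 5. Diagnostics for the tail conditions

As a function of the threshold, the mean excess has slope equal to the hazard rate times the mean excess, minus one. Condition (2) thus says that this slope is at least $1/\lambda-1$. In a location model it can be examined in the mean excess plot [Davison and Smith (1990)] of covariate-adjusted outcomes from earlier trials. The choice $\lambda=2$ requires only that the plot fall with slope no steeper than $-1/2$.

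The condition of Theorem 3.2 can be examined in the plot of residual coefficients of variation [del Castillo, Daoudi and Lockhart (2014)]. By Lemma 3 and (8) below, the curve $\operatorname{cv}(\tau)$ on $[\tau_1,\tau_2]$, together with $\kappa$, determines the whole null law under (1). Our results treat $\lambda$, $\nu$ and the interval as specified in advance.

## 6. Conclusions

Without assumptions on the tails, choosing the level of COVES from the data can cost more than choosing a cutoff for dichotomization, and heteroscedasticity can make it cost far more. With decreasing tail densities the cost is modest, and (3) corrects for it. When the raw data are available, the maximum can also be calibrated by permutation. The bounds serve when a trial is being planned, or when only the selected statistic has been reported.

The results concern continuous outcomes, and the supremum over distributions is taken after the large-sample limit. Theorems 3.1 and 3.2 are exact for one-sided tests. In general linear quantile models, we have determined the worst-case critical value only up to a bounded additive term.

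## Appendix: Proofs

**Lemma 1.** *Under Condition A, $z_\tau$ converges weakly to $\zeta(\tau)$ in $\ell^\infty[\tau_1,\tau_2]$, and $\alpha(c)=P(\max\zeta>c)$.*

*Proof.* All orders below are uniform in $\tau$. Translating $C$ does not change $z_\tau$, so take $EC=0$. Write
$$
\tilde x_i=(1,D_i,C_i^{T})^{T},\qquad e_i=Z_i-x_i^{T}\beta(\tau),\qquad \hat e_i=e_i-\tilde x_i^{T}\hat h .
$$
Almost surely no fit has more than $p+2$ zero residuals, so the subgradient condition gives
$$
\sum_i\tilde x_i\{1-\tau-I(\hat e_i>0)\}=O(1). \tag{4}
$$
In particular, the number of positive residuals in group $d$ is $S_d=(1-\tau)N_d+O(1)$.

Put
$$
\Psi(h)=N^{-1}\sum_iE\,\tilde x_i\{I(e_i>0)-I(e_i>\tilde x_i^{T}h)\}.
$$
Half-spaces form a VC class and $\tilde x_i$ is bounded, so (4) implies $\Psi(\hat h)=O_p(N^{-1/2})$. The conditional density of $e_i$ lies between positive constants on a fixed neighborhood of zero. Hence $h^{T}\Psi(h)\ge c_0|h|\min(|h|,1)$ for some $c_0>0$, and $\hat h=O_p(N^{-1/2})$.

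Let $\delta=\max_i|\tilde x_i^{T}\hat h|$. The signs of $e_i$ and $\hat e_i$ can differ only if $|e_i|\le\delta$. By the VC and density bounds, there are $O_p(\sqrt N)$ such patients. Since $E\{CI(U>\tau)\}=0$, we get
$$
\sum_{D_i=d}e_iI(\hat e_i>0)=\sum_{D_i=d}(e_i)_++O_p(1),\qquad
\sum_{D_i=d}C_iI(\hat e_i>0)=O_p(\sqrt N).
$$
The adjusted outcome equals the intercept of $\beta(\tau)$ plus $e_i-\hat h_C^{T}C_i$, where $\hat h_C$ is the part of $\hat h$ that multiplies $C$. Therefore
$$
(1-\tau)\{\operatorname{COVES}_\tau(0)-\operatorname{COVES}_\tau(1)\}
=\frac1n\sum_{D_i=0}(e_i)_+-\frac1m\sum_{D_i=1}(e_i)_++O_p(N^{-1}).
$$

The functions $k_\tau$ are square integrable and uniformly Lipschitz in $\tau$. They form a Donsker class, and their squares form a Glivenko–Cantelli class. Since $|(\hat e_i)_+-(e_i)_+|\le\delta$, we also have $V_d/N_d\to\operatorname{var}(k_\tau)$ uniformly in probability. This proves weak convergence. Finally, the maximum of a continuous Gaussian process with unit variance has no atoms [Ylvisaker (1968)]. ∎

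The next lemma is the inequality of Davies (1977).

**Lemma 2.** *If a continuous centered Gaussian process with unit variance traces a curve of length $\ell$ in $L^2$, then its maximum exceeds $c>0$ with probability at most $\bar\Phi(c)+\ell e^{-c^2/2}/(2\pi)$.*

*Proof.* For jointly standard normal $Y,Y'$ with correlation $\cos\theta$, Owen's (1956) formula gives
$$
P(Y\le c<Y')=\frac1\pi\int_0^{\theta/2}\exp\Big(-\frac{c^2}{2\cos^2\omega}\Big)d\omega
\le\frac{\theta}{2\pi}e^{-c^2/2}. \tag{5}
$$
Sum (5) over adjacent points of a partition, whose angles total at most $\ell$, and refine the partition. ∎

The main step is to index the process by a new variable $r$ in place of $\tau$. Its correlations then solve a first-order equation that can be compared across distributions.

**Lemma 3.** *Let $W$ be Brownian motion, and let $t(w)$ be positive, continuous and nondecreasing on a compact interval. Let $X(w)$ be centered and jointly Gaussian with $W$. Suppose that $X(w)$ is never a multiple of $W(t(w))$, and that*
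$$
X'(w)=W(t(w)),\qquad
\operatorname{cov}\{X(w),W(t')\}=\mu(w)\ge0\quad\text{for all }t'\ge t(w). \tag{6}
$$
*Put $\sigma=\operatorname{sd}(X)$ and $r=\mu/\sigma$. Then $r$ is strictly increasing, so $t=H(r)$ for a continuous function $H$, called the profile, with $H(r)>r^2$. For $r\ge r_0$, let $\rho(r_0,r)$ be the correlation of $X$ between the corresponding points. Then:*

*(i) $\rho(r_0,r_0)=1$ and*
$$
\frac{\partial\rho}{\partial r}=\frac{r_0-r\rho}{H(r)-r^2};
$$

*(ii) $r\rho(r_0,r)\ge r_0$;*

*(iii) if another such process has profile $H^*\le H$ on $[r_0,r]$, then $\rho(r_0,r)\ge\rho^*(r_0,r)$;*

*(iv) the length of $X/\sigma$ is $\int\{H(r)-r^2\}^{-1/2}dr$.*

*Proof.* From (6), $\mu'=t$ and $(\sigma^2)'=2\mu$. Thus
$$
\sigma'=r,\qquad r'=(t-r^2)/\sigma>0,
$$
where positivity follows from the strict Cauchy–Schwarz inequality.

Also $\operatorname{cov}\{X(w_0),X(w)\}=\sigma(w_0)^2+\mu(w_0)(w-w_0)$ for $w\ge w_0$, so
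$$
\rho=\frac{\sigma(w_0)+r_0(w-w_0)}{\sigma(w)}>0 .
$$
Its derivative in $w$ is $(r_0-r\rho)/\sigma$. Dividing by $r'$ gives (i).

The function $\Delta=r\rho-r_0$ starts at zero and satisfies
$$
\frac{d\Delta}{dr}=\rho-\frac{r\Delta}{H-r^2}. \tag{7}
$$
As $\rho>0$, it stays nonnegative. This is (ii).

By (ii), the numerator in (i) is nonpositive. Consequently
$$
\frac{\partial(\rho-\rho^*)}{\partial r}\ge-\frac{r(\rho-\rho^*)}{H^*-r^2},
$$
and an integrating factor gives (iii).

Finally, $(X/\sigma)'$ has variance $(t-r^2)/\sigma^2$. Dividing its square root by $r'$ gives (iv). ∎

**Proof of Theorems 3.1 and 3.2.** We treat Theorem 3.1 as the case $\nu=0$.

*Step 1: The profile of an error distribution.* For a threshold $y$, put $v(y)=\kappa\{1-F(y)\}$ and $t=v/(1-v)$. The variables $(x^{T}\eta)I(\varepsilon>y)$ have covariance proportional to $\min(v,v')-vv'$, which is the covariance of $(1-v)W(t)$. Up to a constant factor, $\mathbb Gk_\tau$ can therefore be represented as
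$$
X=\int_{F^{-1}(\tau)}^\infty(1-v)W(t)\,dy .
$$
Use the parameter
$$
w=\int_{F^{-1}(\tau)}^{F^{-1}(\tau_2)}(1-v)\,dy,
$$
which increases from zero as $\tau$ decreases from $\tau_2$. Then (6) holds, with
$$
\mu=\kappa E\{\varepsilon-F^{-1}(\tau)\}_+,\qquad
\sigma^2=\kappa E\{\varepsilon-F^{-1}(\tau)\}_+^2-\mu^2 .
$$
It follows that
$$
r^2=\frac{v}{1+\operatorname{cv}^2-v},
\qquad\text{or equivalently}\qquad
\frac1{r^2}=\frac{1+\operatorname{cv}^2}{t}+\operatorname{cv}^2 . \tag{8}
$$
Since $\operatorname{cv}>0$, we have $r^2<t$, and Lemma 3 applies.

The variable $t$ runs from $t_-=(1-\tilde\tau_2)/\tilde\tau_2$ to $t_+=(1-\tilde\tau_1)/\tilde\tau_1$. Define
$$
g_\nu(r)=\frac{(1+\nu^2)r^2}{1-\nu^2r^2},\qquad
g_\nu(r_\pm)=t_\pm,\qquad
H_\nu(r)=\max\{t_-,g_\nu(r)\},
$$
with $r_\pm>0$. By (8), $\operatorname{cv}\ge\nu$ throughout the interval if and only if $r$ stays in $(0,r_+]$ and $H\ge H_\nu$ on its range.

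*Step 2: The upper bound for $\nu>0$.* The generalized Pareto process has profile $g_\nu$ on $[r_-,r_+]$. Extend it to $-\mu(0)/t_-\le w\le0$ by setting
$$
t(w)=t_-,\qquad X(w)=X(0)+wW(t_-).
$$
The hypotheses of Lemma 3 still hold, and the profile is now $H_\nu$ on $[0,r_+]$. Call the standardized process $Y_\nu(r)$.

In this representation $O_0=W(t_-)/\sqrt{t_-}$. The extension lowers the coefficient of $O_0$ in $X(0)$ to zero and leaves the orthogonal part unchanged. It thus traces the arc in the definition of $M_\nu$, with
$$
\sin^2\theta_0=r_-^2/t_-=\tilde\tau_2/(\nu^2+\tilde\tau_2).
$$
Hence $\max Y_\nu=M_\nu$.

Slepian's (1962) inequality says that, among centered Gaussian processes with unit variance, larger correlations give a stochastically smaller maximum. By Lemma 3(iii), every admissible $\zeta$, indexed by $r$, has correlations at least those of $Y_\nu$. Thus $\alpha(c)\le P(M_\nu>c)$.

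To find the length of $Y_\nu$, put $s=\sqrt{1-v}$ on its Pareto part. There
$$
r^2=\frac{1-s^2}{\nu^2+s^2},\qquad t-r^2=\frac{\nu^2r^2}{s^2}.
$$
By Lemma 3(iv), the total length is
$$
\theta_0+\frac1\nu\int_{\sqrt{\tilde\tau_1}}^{\sqrt{\tilde\tau_2}}
\Big(\frac1{1-s^2}-\frac{\nu^2}{\nu^2+s^2}\Big)ds=\ell_\nu .
$$
Lemma 2 gives the closed-form bound.

*Step 3: The upper bound for $\nu=0$.* Here $r_\pm=\sqrt{t_\pm}$. With $G$ independent of $W$, define
$$
Y_0(r)=
\begin{cases}
G\cos\theta+\{W(t_-)/r_-\}\sin\theta, & r=r_-\sin\theta,\quad 0\le\theta\le\pi/2,\\[2pt]
W(r^2)/r, & r_-\le r\le r_+ .
\end{cases}
$$
The second piece is the process $O$ at time $\log(r^2/t_-)$. Hence $P(\max Y_0>c)=P(M_0>c)$ for $c>0$.

Take $r_0<r$. If $r\ge r_-$, the correlation of $Y_0$ between these points is $r_0/r$, and Lemma 3(ii) shows that the correlation of $\zeta$ is at least as large. If $r<r_-$, both points lie on the standardized path $G+wW(t_-)$, $w\ge0$. Its profile is the constant $t_-\le H$, so Lemma 3(iii) gives the same conclusion. Slepian's inequality now yields $\alpha(c)\le P(M_0>c)$.

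*Step 4: The bounds are approached.* For small $\delta>0$, put
$$
H^\delta(r)=H_\nu(r)+\delta(r-\delta),\qquad \delta\le r\le r_\delta,
$$
where $H^\delta(r_\delta)=t_+$. Then $H^\delta(\delta)=t_-$, and $r_\delta\to r_+$ as $\delta\to0$. We construct a distribution with this profile.

Set $F^{-1}(\tau_2)=0$. Above zero use a generalized Pareto tail, with its coefficient of variation chosen through (8) to give $r=\delta$. Starting from the resulting value of $\sigma$ and from $w=0$, solve
$$
\frac{d\sigma}{dr}=\frac{r\sigma}{H^\delta-r^2},\qquad
\frac{dw}{dr}=\frac{\sigma}{H^\delta-r^2}.
$$
With $t=H^\delta(r)$, define the quantile function on $[\tau_1,\tau_2]$ by
$$
\kappa(1-\tau)=\frac{t}{1+t},\qquad F^{-1}(\tau)=-\int_0^w(1+t)\,dw,
$$
and extend it linearly below $\tau_1$.

Condition A holds because $H^\delta$ is piecewise $C^1$ with derivative between two positive constants. The constructed pair $(r\sigma,\sigma)$ solves $\mu'=t$ and $(\sigma^2)'=2\mu$ with the correct initial values. Thus $F$ has profile $H^\delta$, and $\operatorname{cv}\ge\nu$ by Step 1.

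Fix $0<r_0<r<r_+$ and let $\delta\to0$. There are two cases.

* If $\nu>0$, or if $\nu=0$ and $r<r_-$, the coefficients of the equation in Lemma 3(i) converge uniformly on $[r_0,r]$. The correlation therefore converges to that of $Y_\nu$.
* If $\nu=0$ and $r>r_-$, note that $H^\delta(u)-u^2\le\delta u$ for $u\ge r_-$. By (7), $\Delta'\le1-\Delta/\delta$ from $\max(r_0,r_-)$ onward. Since $0\le\Delta\le r_+$, it follows that $\Delta(r)\to0$. The correlation tends to $r_0/r$, which is that of $Y_0$.

Finite-dimensional distributions thus converge on a dense set of indices. For any finite subset, $\liminf\alpha(c)$ is at least the probability that $Y_\nu$ exceeds $c$ on that subset. Enlarging the subset and using path continuity gives $\sup_F\alpha(c)\ge P(M_\nu>c)$. ∎

**Proof of Theorem 3.3.** Write
$$
X(\tau)=\mathbb Gk_\tau=\int_\tau^1\beta'(s)^{T}B(s)\,ds .
$$

*Lower bound.* Choose levels $\tau_2>s_1>\dots>s_J>\tau_1$ and vectors $b_1,\dots,b_J\in\mathcal K$. For large $A$, let
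$$
\beta'(s)=(1,0,\dots,0)^{T}+\sum_{j=1}^JA^{j+1}b_j\,I(s_j\le s\le s_j+1/A).
$$
Condition A holds. As $A\to\infty$, $A^{-j}X(s_j)\to b_j^{T}B(s_j)$ in $L^2$ for each $j$. Hence $\sup_\beta\alpha(c)$ is at least the probability that the field defining $M_C$ exceeds $c$ at one of the pairs $(s_j,b_j)$. That field is continuous, and there is a dense sequence of pairs with distinct levels. The lower bound follows.

*Upper bound.* Put
$$
R(\tau)=\frac{B(\tau)}{1-\tau},\qquad a(\tau)=\int_\tau^1(1-s)\beta'(s)\,ds .
$$
Then $x^{T}a(\tau)=E(k_\tau\mid C)$, so $a(\tau)\in\mathcal K$. Also
$$
\operatorname{cov}\{R(s),R(\tau)\}=\frac{\Sigma}{1-\min(s,\tau)}-(Ex)(Ex)^{T},
$$
so $R$ has independent increments with covariance $\Sigma(1-s)^{-2}ds$.

We use the martingale decomposition familiar from survival analysis [see Efron and Johnstone (1990)]:
$$
X(\tau)=a(\tau)^{T}R(\tau)+\Gamma(\tau).
$$
The first term is $\mathbb G$ applied to $E\{k_\tau\mid C,I(U>\tau)\}$. Its standard deviation is at most $\operatorname{sd}(k_\tau)$, and it is uncorrelated with $\Gamma(\tau)$. Its contribution to $\zeta(\tau)$ is therefore at most $(M_C)_+$.

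Since $X'=(a')^{T}R$, integration by parts gives
$$
\Gamma(\tau)=\Gamma(\tau_2)+\int_\tau^{\tau_2}a^{T}dR .
$$
The function underlying $\Gamma(\tau_2)$ vanishes off $\{U>\tau_2\}$ and has mean zero given $C$. Thus $\Gamma(\tau_2)$ is independent of $\{B(s):s\le\tau_2\}$.

Let $q(\tau)^2=Ek_\tau^2$, which decreases in $\tau$. The Cauchy–Schwarz inequality gives
$$
a^{T}\Sigma a\le(1-\tau)q^2,\qquad \operatorname{var}(k_\tau)\ge\tau q^2 . \tag{9}
$$
As $\tau$ decreases, the process
$$
\Xi(\tau)=\frac{\Gamma(\tau_2)}{q(\tau_2)}+\int_\tau^{\tau_2}\frac{a^{T}dR}{q}
$$
is a deterministically time-changed Brownian motion. By (9), its final variance is at most $1+\int_{\tau_1}^{\tau_2}(1-s)^{-1}ds=\Lambda$.

A second integration by parts gives
$$
\Gamma(\tau)=q(\tau)\Xi(\tau)-\int_\tau^{\tau_2}\Xi\,|dq|,
$$
so $|\Gamma|\le2q\max|\Xi|$. Using (9) again,
$$
\max\zeta\le(M_C)_++2\tau_1^{-1/2}\max|\Xi| .
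$$
The upper bound follows from $P(\max|\Xi|>y)\le2e^{-y^2/(2\Lambda)}$.

*Strata.* Use the $K$ stratum indicators as a basis, so that $\mathcal K$ consists of the nonzero nonnegative vectors. At a fixed $\tau$, the coordinates of $\{K/(1-\tau)\}^{1/2}B(\tau)$ have the joint law of $G_j-(1-\sqrt\tau)\bar G$. Here the $G_j$ are independent standard normals and $\bar G$ is their mean.

The covariance matrix of this vector is at most the identity. Taking $b$ to be its positive part, when that is nonzero, shows that $M_C$ is at least the Euclidean norm of that part. By the law of large numbers, this norm is $\{1+o_p(1)\}\sqrt{K/2}$. ∎

**Proof of Theorem 3.4.** The curve $k_\tau$ is piecewise differentiable in $L^2$. Put
$$
j_\tau=-(1-\tau)\,\partial_\tau k_\tau=\frac{1-\tau}{f(\tau\mid C)}I(U>\tau).
$$
The speed of $\zeta$ in $L^2$ is
$$
\frac{\min_{u\in\mathbb R}\operatorname{sd}(j_\tau-uk_\tau)}{(1-\tau)\operatorname{sd}(k_\tau)} . \tag{10}
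$$
Conditioning on $C$ and using (2) gives $Ej_\tau^2\le\lambda E(j_\tau k_\tau)$. Together with (9), this yields
$$
\operatorname{var}\Big(j_\tau-\frac\lambda2k_\tau\Big)
\le E\Big(j_\tau-\frac\lambda2k_\tau\Big)^2
\le\frac{\lambda^2}4Ek_\tau^2
\le\frac{\lambda^2}{4\tau}\operatorname{var}(k_\tau).
$$
The speed is thus at most $\lambda/\{2(1-\tau)\sqrt\tau\}$, which is the derivative of $\lambda\operatorname{artanh}\sqrt\tau$. Lemma 2 proves (3).

For sharpness, let $C$ equal 0 or 1 with equal probabilities, so that any two conditional quantile functions fit the linear model. Let both vanish at $\tau_1$. Up to $\tau_1+\delta'$, give them slope $(1-\delta)\lambda/(1-\tau_1)$ for $C=1$ and slope $\delta$ for $C=0$. Let both then rise linearly to 1 at $\tau_1+2\delta'$, and continue with slope $\delta'$.

For small $\delta$ and sufficiently small $\delta'$, condition (2) holds in a right neighborhood of $\tau_1$. As $\delta'\to0$ and then $\delta\to0$,
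$$
k_{\tau_1}\to I(U>\tau_1),\qquad
j_{\tau_1}-\frac\lambda2k_{\tau_1}\to\lambda\Big(C-\frac12\Big)I(U>\tau_1)
$$
in $L^2$. These limits are uncorrelated, with variances $\tau_1(1-\tau_1)$ and $\lambda^2(1-\tau_1)/4$. Hence the speed (10) at $\tau_1$ approaches $\lambda/\{2(1-\tau_1)\sqrt{\tau_1}\}$.

For each such model,
$$
\alpha(c)-\bar\Phi(c)\ge P\{\zeta(\tau_1)\le c<\zeta(\tau_2)\}.
$$
By the identity in (5), as $\tau_2\downarrow\tau_1$ the right side is asymptotic to the speed at $\tau_1$ times $(\tau_2-\tau_1)e^{-c^2/2}/(2\pi)$. Its ratio to the last term of (3) can therefore be made arbitrarily close to one. ∎
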